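# Layerwise Stability of Equivariant CKNs Characterizes the Lie Groups of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant convolutional kernel networks (CKNs) can be built on any Lie group. On Euclidean space their layers are stable to deformations, with a constant that does not depend on the pooling scale. We show that a connected Lie group has this property if and only if it has polynomial volume growth. On such a group, Gaussian pooling gives the Euclidean form of the stability bound, even for deformations that rotate distant parts of a signal through very different angles. On every other group, and for every choice of pooling filters, the layerwise constant for sufficiently large patches grows exponentially with the scale. We also show that on a stratified group of step $s$, the optimal large-scale constant has order $\kappa^s$ in the relative patch size $\kappa$.

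## 1 Introduction

A CKN (Mairal, 2016) alternates patch extraction $P_k$, a pointwise kernel mapping $M_k$, and pooling $A_k$ at a scale $\sigma_k$. Suppose that the $k$-th patch has radius at most $\kappa\sigma_{k-1}$. For deformations $L_\tau x(u)=x(u-\tau(u))$ of $\mathbb R^d$, Bietti & Mairal (2019) proved

$$\|[P_kA_{k-1},L_\tau]\|\le C_\kappa\|\nabla\tau\|_\infty ,$$

and deduced stability of the whole representation. Since the scales usually grow geometrically with depth, it is essential that $C_\kappa$ does not depend on $\sigma_{k-1}$.

Roy Chowdhury (2024) studies CKNs whose feature maps live on a group $G$. He transfers the estimate to spatial deformations of $\mathbb R^d\rtimes H$ and remarks that the analysis extends to arbitrary groups. On $\mathbb R^d$, however, independence of scale comes from dilations, which most groups do not have. This raises a question: *on which groups are CKN layers stable uniformly in the scale?*

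The difficulty already appears on the roto-translation group. A deformation with local distortion $\varepsilon$ can misplace part of a patch of radius $\sigma$ by about $\varepsilon\sigma\log\sigma$, so the pointwise estimate used on $\mathbb R^d$ is false. We prove that the error is nevertheless $O(\varepsilon\sigma)$ in mean square, and that the analogous statement holds on every connected Lie group of polynomial growth.

**Contributions.**

- We characterize the connected Lie groups on which CKN layers are stable at all scales (Theorem 2.1).
- We prove the multilayer stability bound on all these groups, including the Euclidean motion, Heisenberg and Galilei groups, for deformations acting in every direction of the group (Theorem 3.4).
- We prove lower bounds valid for all pooling filters (Theorem 4.1 and Proposition 4.2). On the planar scale-translation and Poincaré groups, the exponential instability persists in the pooled output.

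### 1.1 Related works

The notion of stability comes from Mallat (2012), who treats scattering on $\mathbb R^d$ and on compact Lie groups. The reduction to commutators and the Euclidean constant, of order $\kappa^{d+1}$, are due to Bietti & Mairal (2019). Cheng et al. (2019) and Gao et al. (2022) study equivariant CNNs under one global transformation composed with a small planar deformation. Other work concerns compact manifolds (Perlmutter et al., 2020), perturbations of the metric (Huang & Stump, 2026) and Euclidean wave-packet scattering (Getter & Trapasso, 2026). We know of no earlier characterization in terms of the group.

Our Lemma 3.1 is a version, for groups of polynomial growth, of the theorem of John (1961) that small strain forces small mean oscillation of the rotation. Isangulova & Vodopyanov (2013) prove sub-Riemannian rigidity estimates on Heisenberg groups. Our proof borrows the comparison with harmonic functions from Friesecke et al. (2002), and the iteration from Campanato (1965). Appendix A states the published results that we use.

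## 2 Equivariant CKNs on a Lie Group

Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$, a left-invariant Riemannian metric and left Haar measure $\mu$. We write $|g|$ for the distance to the identity $1$, and set $B_r=\{|g|\le r\}$ and $B(u,r)=uB_r$. Signals belong to $L^2(G,\mathcal H)$ for a Hilbert space $\mathcal H$.

**Patch extraction operator.** Let $R_vx(u)=x(uv)$. If $G$ is not unimodular, we multiply $R_v$ by the positive scalar that makes it unitary. A patch is a probability measure $\nu$ on $G$, and

$$Px(u)=(R_vx(u))_v\in L^2(\nu,\mathcal H).$$

Thus $P$ is an isometry. As in the examples of Roy Chowdhury (2024), a patch may lie inside a subgroup.

**Kernel mapping operator.** Let $b_i\ge0$, $\sum_i b_i=1$ and $\sum_i ib_i\le1$. The associated homogeneous dot-product kernel has the feature map

$$\varphi(z)=\big(\sqrt{b_i}\,\|z\|^{1-i}z^{\otimes i}\big)_{i\ge0},\qquad\varphi(0)=0 .$$

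This map preserves norms and is non-expansive (Bietti & Mairal, 2019, Lemma 1). The operator $M$ applies it pointwise.

**Pooling operator.** A *pooling family* consists of probability densities $(h_\sigma)_{\sigma>0}$ such that $\int_{B_\sigma}h_\sigma\,d\mu\ge c_0$ for a fixed $c_0>0$. We set

$$A_\sigma x(u)=\int_Gx(uv)h_\sigma(v)\,d\mu(v).$$

With $A_k=A_{\sigma_k}$, the representation is $\Phi_N=A_NM_NP_N\cdots A_1M_1P_1A_0$. It commutes with left translations.

**Deformations.** For a $C^1$ diffeomorphism $\phi$ of $G$, let $D\phi(u):\mathfrak g\to\mathfrak g$ be its differential in the left-invariant frame. Put

$$L_\phi x=x\circ\phi,\qquad\varepsilon(\phi)=\sup_u\|D\phi(u)-I\| .$$

We call $\phi$ a *deformation* if $\varepsilon(\phi)\le1/2$. The quantity $\varepsilon(\phi)$ vanishes exactly on left translations. It equals the usual $\|\nabla\tau\|_\infty$ in the two standard settings:

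- $\phi(p,h)=(p-\tau(p),h)$ on $\mathbb R^d\rtimes H$, with $H\subset O(d)$;
- $\phi(u)=\tau(u)^{-1}u$ on a compact group with a bi-invariant metric.

**Theorem 2.1 (Characterization).** *For a connected Lie group $G$, the following are equivalent.*

1. *$G$ has polynomial growth: $\mu(B_r)$ is bounded by a polynomial in $r$.*
2. *There is a pooling family such that, for every $\kappa>0$, some $C_\kappa<\infty$ satisfies*
$$\|[PA_\sigma,L_\phi]\|\le C_\kappa\,\varepsilon(\phi)\tag{1}$$
*for all $\sigma>0$, all patches supported in $B_{\kappa\sigma}$, and all deformations $\phi$.*

The two implications are Lemma 3.3 and Theorem 4.1.

### 2.1 Gaussian filters on groups of polynomial growth

Let $G$ have polynomial growth. By (A2), there are a simply connected nilpotent Lie group $\mathsf N$, a compact group $\mathsf K\subset\operatorname{Aut}(\mathsf N)$, and smooth *position* and *rotation* maps $\mathsf n:G\to\mathsf N$ and $\mathsf r:G\to\mathsf K$ with

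$$\mathsf n(gg')=\mathsf n(g)\cdot\mathsf r(g)\mathsf n(g'),\qquad\mathsf r(gg')=\mathsf r(g)\mathsf r(g').$$

The map $\mathsf n$ is onto, and $G_0=\mathsf n^{-1}(1)$ is a compact subgroup. Along any curve $g(t)$, the position $n(t)=\mathsf n(g(t))$ satisfies

$$n^{-1}\dot n=\mathsf r(g)\,d\mathsf n_1(g^{-1}\dot g).\tag{2}$$

Fix a $\mathsf K$-invariant inner product on the Lie algebra $\mathfrak n$, so that $\mathsf K\subset O(\mathfrak n)$. Since $G_0$ is compact, $G$ has a left-invariant metric that is right $G_0$-invariant and makes $\mathsf n$ a Riemannian submersion. We use this metric until the end of Section 3. This changes $|g|$ and $\varepsilon(\phi)$ by bounded factors, which is harmless: the condition $\varepsilon\le1/2$ is used only through $\|(D\phi)^{\pm1}\|\le C$ and $\det D\phi>0$.

Let $s$ be the step of $\mathfrak n$, with lower central series $\mathfrak n=\mathfrak n_1\supset\dots\supset\mathfrak n_{s+1}=0$. Let $V_j$ be the orthogonal complement of $\mathfrak n_{j+1}$ in $\mathfrak n_j$. For $Y=\sum_jY_j$ with $Y_j\in V_j$, and $\sigma\ge1$, define the $\mathsf K$-invariant norm

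$$\|Y\|_\sigma^2=\sum_j\sigma^{-2j}|Y_j|^2 .$$

For $1\le\sigma\le L$ we have

$$\|[Y,Z]\|_\sigma\le C\|Y\|_\sigma\|Z\|_\sigma,\qquad\frac L\sigma\|Y\|_L\le\|Y\|_\sigma\le\Big(\frac L\sigma\Big)^s\|Y\|_L .\tag{3}$$

The size of a group element at resolution $\sigma$ is

$$[g]_\sigma=|g|/\sigma\quad(\sigma<1),\qquad[g]_\sigma=\|\log\mathsf n(g)\|_\sigma\quad(\sigma\ge1).$$

We have $|\mathsf n(g)|\le|g|\le|\mathsf n(g)|+C$, and $\mathsf n$ pushes $\mu$ to a Haar measure. Hence (A3) shows that $\mu$ is doubling. Together with (3), it gives, for $m\ge1$,

$$B_\sigma\subset\{[g]_\sigma\le C\},\qquad\{[g]_\sigma\le m\}\subset B_{Cm\sigma},\qquad\min(1,[g]_\sigma)\le C|g|/\sigma.\tag{4}$$

Moreover $[g^{-1}]_\sigma=[g]_\sigma$, and

$$\big|[vg]_\sigma-[v]_\sigma\big|\le Cm^s[g]_\sigma\qquad\text{if }[v]_\sigma\le m,\ [g]_\sigma\le1.\tag{5}$$

For $\sigma<1$ this is the triangle inequality. For $\sigma\ge1$ it follows from (3) and the finite Baker–Campbell–Hausdorff formula.

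The *Gaussian filter* is

$$h_\sigma(v)=Z_\sigma^{-1}\exp\big(-[v]_\sigma^2/2\big).$$

By (4) and doubling, the normalizing constant satisfies $Z_\sigma\asymp\mu(B_\sigma)$, and these filters form a pooling family. On $\mathbb R^d$ they are the usual Gaussians.

### 2.2 Examples

**Euclidean motions.** For $SE(d)$ we have $\mathsf N=\mathbb R^d$, $\mathsf K=SO(d)$ and $s=1$. A map $\phi(p,h)=(\psi(p),\Theta(p)h)$ has

$$\varepsilon(\phi)\asymp\|\nabla\psi-\Theta\|_\infty+\|\nabla\Theta\|_\infty .$$

In the plane, let $\Theta(p)$ be rotation by the angle $\eta\log\sqrt{1+|p|^2}$, and let $\psi(p)=\Theta(p)p$. This twist has $\varepsilon(\phi)=O(\eta)$, although it turns through unbounded angles. It produces the logarithmic error mentioned in the introduction.

**Heisenberg and Galilei groups.** Both have $s=2$, with $\mathsf K$ trivial in the first case and $\mathsf K=SO(d)$ in the second.

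**Groups of exponential growth.** The scale-translation, affine and Poincaré groups fail condition 1 of Theorem 2.1.

## 3 Stability Analysis on Groups of Polynomial Growth

In this section $G$ has polynomial growth, and is therefore unimodular. Pooling is Gaussian, and constants depend only on $G$ and the choices in Section 2.1. Fix a deformation $\phi$ and write $\varepsilon=\varepsilon(\phi)$. Its *local rotation* is

$$\rho(u)=\mathsf r(\phi(u))\,\mathsf r(u)^{-1}\in\mathsf K .$$

**Lemma 3.1 (Oscillation of the rotation).** *For every ball $B\subset G$, with $\rho_B$ the matrix average of $\rho$ over $B$,*

$$\int_B\|\rho-\rho_B\|^2\,d\mu\le C\varepsilon^2\mu(B).$$

*Proof.* The derivative of $\rho$ in the direction $Y\in\mathfrak g$ is $\mathsf r(\phi(u))\,d\mathsf r_1(D\phi(u)Y-Y)\,\mathsf r(u)^{-1}$. So $\rho$ is $C\varepsilon$-Lipschitz, which settles balls of radius at most $1$. We may also assume that $\mathsf N$ is nontrivial.

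*An almost harmonic function.* Let $\Pi$ be the orthogonal projection of $\mathfrak n$ onto $V_1$. Then $a=\Pi\log$ is a homomorphism $\mathsf N\to V_1$. In an orthonormal left-invariant frame $(X_i)$ its derivative is the constant $\Pi$, so it is harmonic for $\Delta_{\mathsf N}=\sum_iX_i^2$.

The Laplacian of $G$ preserves right $G_0$-invariant functions. On these functions, the measures and Dirichlet forms of $G$ and $\mathsf N$ agree up to one common factor. Hence $a\circ\mathsf n$ is harmonic on $G$.

Set $F=a\circ\mathsf n\circ\phi$, so that $|\nabla F|\le C$. Changing variables in the weak Laplace equation gives, componentwise,

$$\int_G\big\langle\det(D\phi)\,(D\phi^*D\phi)^{-1}\nabla F,\nabla\psi\big\rangle\,d\mu=0,\qquad\psi\in C_c^1(G).$$

The matrix here is $I+O(\varepsilon)$. Let $\bar F$ be the average of $F$ over right translations by $G_0$, regarded as a function on $\mathsf N$. These translations are isometries, so taking $\psi$ invariant under them gives

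$$\Big|\int_{\mathsf N}\langle\nabla\bar F,\nabla\psi\rangle\Big|\le C\varepsilon\int_{\mathsf N}|\nabla\psi|.\tag{6}$$

By (2), $dF=\rho\,d(a\circ\mathsf n)+O(\varepsilon)$. Also, $\rho$ varies by $O(\varepsilon)$ on each coset $uG_0$. Averaging therefore yields

$$\nabla\bar F(\mathsf n(u))=\rho(u)\Pi+O(\varepsilon),\tag{7}$$

where gradients are read in the frame $(X_i)$ as linear maps $\mathfrak n\to V_1$.

*Comparison across scales.* Let $D_r$ be the ball of radius $r$ about a fixed point $n_0\in\mathsf N$. Define

$$\mathcal E(r)^2=\min_{\Lambda\in\operatorname{End}(V_1)}\ \frac1{|D_r|}\int_{D_r}|\nabla\bar F-\Lambda\Pi|^2 .$$

Take a minimizing $\Lambda$, and let $w$ be the harmonic function on $D_r$ with $\psi=\bar F-\Lambda a-w\in H_0^1(D_r)$. Since $w$ minimizes energy, the mean of $|\nabla w|^2$ is at most $\mathcal E(r)^2$. Since $a$ and $w$ are harmonic, (6) shows that the mean of $|\nabla\psi|^2$ is at most $C\varepsilon^2$.

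By (A4), $|X_iX_jw|\le C\mathcal E(r)/r$ on $D_{r/2}$. The same bound holds for first derivatives in unit directions of $V_1^\perp=[\mathfrak n,\mathfrak n]$, since these are combinations of commutators. Thus, if $\theta\le1/2$ and $\theta r\ge1$,

$$|\nabla w-\nabla w(n_0)\Pi|\le C(\theta+r^{-1})\mathcal E(r)\le2C\theta\,\mathcal E(r)\quad\text{on }D_{\theta r}.$$

Use $\Lambda+\nabla w(n_0)|_{V_1}$ as a competitor at radius $\theta r$. For a fixed, sufficiently small $\theta$, doubling gives

$$\mathcal E(\theta r)\le\tfrac12\mathcal E(r)+C\varepsilon\qquad(\theta r\ge1).$$

The supremum of $\mathcal E$ over $r\ge1$ is finite because $\nabla\bar F$ is bounded. The last inequality then shows that it is at most $2C\varepsilon$.

By (7), $\rho|_{V_1}$ has mean square oscillation $O(\varepsilon^2)$ on every ball of $G$ of radius at least $1$. Finally, $V_1$ generates $\mathfrak n$, so $\|k-k'\|\le C\|(k-k')|_{V_1}\|$ for $k,k'\in\mathsf K$. Applying this to pairs of values of $\rho$ proves the lemma. ∎

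The failure of $\phi$ to move a patch rigidly is the group element $\delta(u,v)$ defined by

$$\phi(uv)=\phi(u)\,v\,\delta(u,v).$$

**Lemma 3.2 (Distortion of a patch).** *Let $\lambda\ge2$, $\beta\ge1$ and $|v|\le\lambda\sigma$. Let $E$ be a measurable subset of a ball of radius $\lambda\sigma$, with $\mu(E)\le\beta\mu(B_\sigma)$. Then*

$$\int_E[\delta(u,v)]_\sigma^2\,d\mu(u)\le C\beta\,\omega(\lambda)^2\varepsilon^2\mu(B_\sigma).$$

*Here $\omega(\lambda)=e^{C\lambda}$ for $\sigma<1$, and $\omega(\lambda)=\lambda^s\log\lambda$ for $\sigma\ge1$. The logarithm can be omitted if $\mathsf K$ is trivial.*

*Proof.* For curves $\gamma_0,\gamma_1$ starting at the identity of any Lie group, the curve

$$q(t)=\gamma_0(1)^{-1}\gamma_1(t)\gamma_0(t)^{-1}\gamma_0(1)$$

joins $1$ to $\gamma_0(1)^{-1}\gamma_1(1)$. Differentiation gives

$$q^{-1}\dot q=\operatorname{Ad}_{\gamma_0(1)^{-1}\gamma_0(t)}\big(\gamma_1^{-1}\dot\gamma_1-\gamma_0^{-1}\dot\gamma_0\big).\tag{8}$$

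Put $L=\lambda\sigma$. Let $\gamma_0:[0,1]\to G$ be a minimizing geodesic from $1$ to $v$, and let $\gamma_1(t)=\phi(u)^{-1}\phi(u\gamma_0(t))$. The two velocities in (8) differ by at most $\varepsilon L$, and $q(1)=\delta(u,v)$. Since $\|\operatorname{Ad}_g\|\le e^{C|g|}$, we get $|\delta(u,v)|\le\varepsilon Le^{CL}$. This proves the case $\sigma<1$.

For $\sigma\ge1$, apply (8) in $\mathsf N$ to the curves $n_i=\mathsf n\circ\gamma_i$, and call the resulting curve $q$ again. We have

$$\mathsf r(\gamma_1)=\mathsf r(u)^{-1}\rho(u)^{-1}\rho(u\gamma_0)\,\mathsf r(u)\,\mathsf r(\gamma_0).$$

Therefore (2) gives

$$|n_1^{-1}\dot n_1-n_0^{-1}\dot n_0|\le CL\big(\varepsilon+\|\rho(u\gamma_0)-\rho(u)\|\big).$$

The elements $q(t)$ and $n_0(1)^{-1}n_0(t)$ have length $O(L)$, so their logarithms are bounded in $\|\cdot\|_L$. On a nilpotent group, both the adjoint action and the differential of the logarithm are polynomials in $\operatorname{ad}$. By (3), they are bounded at these elements in the corresponding operator norm.

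Now use $\|Y\|_L\le|Y|/L$ and $\mathsf n(\delta(u,v))=\mathsf r(v)^{-1}q(1)$. Integrating the derivative of $\log q$ gives

$$[\delta(u,v)]_\sigma\le\lambda^s[\delta(u,v)]_L\le C\lambda^s\Big(\varepsilon+\int_0^1\|\rho(u\gamma_0(t))-\rho(u)\|\,dt\Big).\tag{9}$$

If $\mathsf K$ is trivial, we are done. Otherwise, each set $E'=E\gamma_0(t)$ has measure $\mu(E)$, and all of them lie in one ball $B$ of radius $2L$. Lemma 3.1 and (A5) give, for $y>0$,

$$\int_{E'}\|\rho-\rho_B\|^2d\mu\le y^2\varepsilon^2\mu(E)+C\varepsilon^2e^{-cy}\mu(B).$$

By doubling, $\mu(B)\le C\lambda^C\mu(B_\sigma)$. Take $y$ to be a large multiple of $\log\lambda$, and insert the result in (9). ∎

**Lemma 3.3 (Commutator bound).** *Gaussian pooling satisfies (1). For $\sigma\ge1$ one can take*

$$C_\kappa=C(1+\kappa)^s\log(2+\kappa),$$

*without the logarithm if $\mathsf K$ is trivial. Moreover, for all $\sigma>0$,*

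$$\|L_\phi A_\sigma-A_\sigma\|\le\frac C\sigma\sup_u|u^{-1}\phi(u)|.\tag{10}$$

*Proof.* First consider convolution $A$ with the filter $h(v)=H([v]_\sigma)/\mu(B_\sigma)$, where $H$ is $1$-Lipschitz and vanishes on $[m,\infty)$, $m\ge1$. We write $C_m$ for constants bounded by $Ce^{Cm}$. By (4), $h$ is supported in $B_{Cm\sigma}$. By (5) and symmetry under inversion,

$$|h(vg)-h(v)|+|h(gv)-h(v)|\le C_m\frac{\min(1,[g]_\sigma)}{\mu(B_\sigma)}.\tag{11}$$

For a sufficiently large constant $C'$, define

$$x^*(w)^2=\frac1{\mu(B_\sigma)}\int_{B(w,C'm\sigma)}\|x\|^2d\mu ,$$

so that $\|x^*\|\le C_m\|x\|$. Since $Ax(w)=\int h(w^{-1}y)x(y)\,d\mu(y)$, (11) implies

$$\|Ax(wg)-Ax(w)\|\le C_m\min(1,[g]_\sigma)\big(x^*(w)+x^*(wg)\big).\tag{12}$$

Taking $w=u$ and $g=u^{-1}\phi(u)$, and using (4), gives (10) for $A$ with constant $C_m$.

Next let $|v|\le(C'm+\kappa)\sigma$, and let $\chi(u)$ be any of $\phi(u)$, $\phi(u)v$ and $\phi(uv)$. The set $\chi^{-1}B(y,C'm\sigma)$ has measure at most $C_m\mu(B_\sigma)$. It lies in $B(\phi^{-1}(y),\lambda\sigma)$ with $\lambda=C(m+\kappa)$. Fubini's theorem and Lemma 3.2 give

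$$\int_G[\delta(u,v)]_\sigma^2\,x^*(\chi(u))^2\,d\mu(u)\le C_m\,\omega(\lambda)^2\varepsilon^2\|x\|^2.\tag{13}$$

For $v$ in the patch, write

$$[R_vA,L_\phi]=R_v[A,L_\phi]+[R_v,L_\phi]A .$$

The second term, applied to $x$, is $Ax(\phi(uv))-Ax(\phi(u)v)$. By (12) and (13), its norm is at most $C_m\omega(\lambda)\varepsilon\|x\|$.

For the first term, a change of variables gives

$$[A,L_\phi]x(u)=\int_G\big(h(z)-h(z\delta(u,z))\det D\phi(uz)\big)\,x(\phi(uz))\,d\mu(z).$$

Since $\phi$ is bi-Lipschitz, the integrand is supported in $B_{Cm\sigma}$. By (11) and Cauchy–Schwarz,

$$\|[A,L_\phi]x(u)\|^2\le\frac{C_m\,x^*(\phi(u))^2}{\mu(B_\sigma)}\int_{B_{Cm\sigma}}\big(\varepsilon^2+[\delta(u,z)]_\sigma^2\big)\,d\mu(z).$$

Integrating in $u$ and using (13) gives the same bound as for the second term. Averaging the squared bounds over the patch yields $\|[PA,L_\phi]\|\le C_m\omega(\lambda)\varepsilon$.

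Finally, for $r\ge0$,

$$e^{-r^2/2}=\sum_{m\ge1}\Big(e^{-\max(r,m-1)^2/2}-e^{-\max(r,m)^2/2}\Big).$$

The $m$-th summand vanishes on $[m,\infty)$ and has Lipschitz constant at most $me^{-(m-1)^2/2}$. Both operators being estimated are linear in the filter, and $Z_\sigma\asymp\mu(B_\sigma)$. Summing over $m$ finishes the proof. ∎

**Theorem 3.4 (Stability bound).** *Let $G$ be a connected Lie group of polynomial growth. Let $\Phi_N$ use Gaussian pooling at arbitrary scales, with its $k$-th patch supported in $B_{\kappa\sigma_{k-1}}$. Then every deformation $\phi$ and signal $x$ satisfy*

$$\|\Phi_N(L_\phi x)-L_\phi\Phi_N(x)\|\le C_\kappa(N+1)\,\varepsilon(\phi)\,\|x\|,\tag{14}$$

$$\|\Phi_N(L_\phi x)-\Phi_N(x)\|\le\Big(C_\kappa(N+1)\,\varepsilon(\phi)+\frac C{\sigma_N}\sup_u|u^{-1}\phi(u)|\Big)\|x\|.$$

*If all scales are at least $1$, then $C_\kappa$ has the explicit form given in Lemma 3.3.*

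*Proof.* We use the telescoping argument of Bietti & Mairal (2019). Let $y_0=x$ and $y_k=M_kP_kA_{k-1}y_{k-1}$, and define $y_k'$ in the same way from $L_\phi x$. Then $\|y_k\|\le\|x\|$. Since $M_k$ is non-expansive and commutes with $L_\phi$,

$$\|y_k'-L_\phi y_k\|\le\|y_{k-1}'-L_\phi y_{k-1}\|+\|[P_kA_{k-1},L_\phi]\|\,\|x\|.$$

Apply (1) at each layer, and once more with the patch $\{1\}$ for $A_N$. This gives (14). Adding (10) gives the second bound. ∎

**Remark 3.5.** Large-scale pooling need not discard orientation. Multiply $h_\sigma(v)$ by a fixed positive Lipschitz function of $\mathsf r(v)$ and renormalize. Then (11) holds with $[g]_\sigma+\|\mathsf r(g)-I\|$ in place of $[g]_\sigma$. Since $\|\mathsf r(\delta(u,v))-I\|=\|\rho(uv)-\rho(u)\|$, the proof of Lemma 3.2 also controls the added term. Thus (1) and (14) remain valid.

## 4 Lower Bounds for Arbitrary Pooling Filters

We now allow any pooling family. Constants may also depend on its parameter $c_0$.

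**Theorem 4.1 (Exponential instability).** *Suppose that $G$ does not have polynomial growth. There are $\alpha,C>0$ such that, for all $\sigma\ge1$ and $\kappa\ge C$, some symmetric patch in $B_{\kappa\sigma}$ and some deformation with $\varepsilon(\phi)>0$ satisfy*

$$\|[PA_\sigma,L_\phi]\|\ge e^{(\alpha\kappa/2-C)\sigma}\,\varepsilon(\phi).$$

*Proof.* By (A1), there is a unit $X\in\mathfrak g$ such that $\operatorname{ad}X$ has an eigenvalue with real part $\alpha>0$. Let $W$ be spanned by the real and imaginary parts of an eigenvector. For $Y\in W$ we have $|e^{t\operatorname{ad}X}Y|\asymp e^{\alpha t}|Y|$.

Decompose $\mathfrak g$ according to the real parts of the eigenvalues of $\operatorname{ad}X$. For $Y\in W$, the terms of

$$\operatorname{Ad}_{\exp Y}X=X+[Y,X]+\tfrac12[Y,[Y,X]]+\cdots$$

lie in the distinct summands indexed by $0,\alpha,2\alpha,\dots$. The sum therefore has norm at least $c|[Y,X]|\ge c'|Y|$. Since $\|\operatorname{Ad}_g\|\le e^{C|g|}$, it follows that

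$$|Y|\le Ce^{C|\exp Y|}\qquad(Y\in W).\tag{15}$$

Take the patch $v_t=\exp(-tX)$, with $t$ uniform in $[-\kappa\sigma,\kappa\sigma]$. Fix a unit $Y\in W$ and set

$$J=\lceil2/c_0\rceil,\qquad\eta=e^{(C_1-\alpha\kappa/2)\sigma},\qquad g_t=\exp(\eta e^{t\operatorname{ad}X}Y).$$

By (15), we can fix $C_1$ so that $|g_t^j|>2\sigma+6$ for all $t\ge\kappa\sigma/2$ and all integers $j\ne0$.

For $1\le j\le J$, let $\phi_j(u)=u\exp(j\eta Y)$. Then $D\phi_j=\operatorname{Ad}_{\exp(-j\eta Y)}$. For large $\kappa$ we have $J\eta\le1$ and $0<\varepsilon(\phi_j)\le C\eta\le1/2$.

Let $x$ be the indicator of $B_{\sigma+2}$. We have

$$R_{v_t}^{-1}[R_{v_t}A_\sigma,L_{\phi_j}]x(w)=A_\sigma L_{\phi_j}x(w)-A_\sigma x(wg_t^j).\tag{16}$$

For $w\in B_1$, the first term on the right is at least $c_0$. The second is at most the mass of $h_\sigma$ on $B(g_t^{-j},\sigma+3)$. These balls are pairwise disjoint when $t\ge\kappa\sigma/2$.

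Consequently the sum of (16) over $j$ is at least $Jc_0-1\ge1$ on $B_1$, for a quarter of the patch. Since $R_{v_t}$ is unitary,

$$\sum_{j=1}^J\|[PA_\sigma,L_{\phi_j}]x\|\ge\tfrac12\mu(B_1)^{1/2}.$$

Balls grow at most exponentially, so $\|x\|\le e^{C\sigma}$. One of the $\phi_j$ gives the claim. ∎

This completes the proof of Theorem 2.1. If $b_1>0$, the kernel mapping does not remove the instability, since $\|\varphi(z)-\varphi(z')\|\ge\sqrt{b_1}\|z-z'\|$. Our last result also includes the following pooling step.

**Proposition 4.2 (Pooled outputs).** *Let $\Phi=A_\sigma MPA_\sigma$, with $A_\sigma$ bounded, $b_1>0$, $\sigma\ge1$ and $\kappa\ge C$. Let $\mathcal C$ be the best constant in*

$$\|\Phi(L_\phi x)-L_\phi\Phi(x)\|\le\mathcal C\,\varepsilon(\phi)\|x\|$$

*over all signals, deformations and patches in $B_{\kappa\sigma}$.*

*(a) If $G$ is a stratified group of step $s$, then $\mathcal C\ge c\sqrt{b_1}\,\kappa^s$.*

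*(b) Let $G=\mathbb R^2\rtimes\mathbb R$, where $t$ acts by $\operatorname{diag}(e^t,e^{\pm t})$, with metric $e^{-2t}dp_1^2+e^{\mp2t}dp_2^2+dt^2$. Then $\mathcal C\ge\sqrt{b_1}\,e^{(\kappa/8-C)\sigma}$.*

The two groups in (b) are the planar scale-translation group and the Poincaré group in one space dimension. Part (a) matches Theorem 3.4, because $\mathsf K$ can be taken trivial.

*Proof.* Let $x=\mathbf 1_{B_\sigma}$ and $J=\lceil2/c_0^2\rceil$. We will choose deformations $\phi_0=\mathrm{id},\phi_1,\dots,\phi_J$ that are automorphisms, and a patch on which the modular function equals $1$. Define

$$F_j(u,v)=\iint x\big(u\,\phi_j(gvg')\big)h_\sigma(g)h_\sigma(g')\,d\mu(g)\,d\mu(g').$$

The degree-one component of $\Phi(L_{\phi_j}x)-L_{\phi_j}\Phi(x)$ is $\sqrt{b_1}\,(F_j-F_0)(\phi_j(u),v)$. It therefore suffices to bound $\|F_j-F_0\|$ from below.

Let $\mu_R$ be a right Haar measure. Each nonnegative function $F_j(\cdot,v)$ has $\mu_R$-integral $\mu_R(B_\sigma)$. At least a fraction $c_0^2$ of this integral lies on

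$$E_j(v)=B_\sigma\,\phi_j(B_\sigma v^{-1}B_\sigma)\subset B_{3\sigma}\,\phi_j(v)^{-1}B_{2\sigma}.$$

Whenever $E_1(v),\dots,E_J(v)$ are disjoint, it follows that

$$\sum_{j=1}^J\int_{E_j(v)}(F_j-F_0)\,d\mu_R\ge(Jc_0^2-1)\mu_R(B_\sigma)\ge\mu_R(B_\sigma).\tag{17}$$

*(a)* Take a unit vector $Z$ in the last stratum. Use the patch $v=\exp(yZ)$, with $y$ uniform in $[-T,T]$ and $T=c(\kappa\sigma)^s$. By (A3), it lies in $B_{\kappa\sigma}$ for small $c$. Let $\phi_j$ be the dilation by $e^{j\eta}$, where $\eta=C_1\kappa^{-s}$.

Since $v$ is central, $E_j(v)\subset B(\phi_j(v)^{-1},5\sigma)$. For $y\ge T/2$, the centres are at mutual distance at least $c'(\eta T)^{1/s}$, which exceeds $10\sigma$ for large $C_1$. Thus (17) applies, and $\mu(E_j(v))\le C\mu(B_\sigma)$.

Cauchy–Schwarz and integration over $y\in[T/2,T]$ give $\|F_j-F_0\|\ge c\|x\|$ for some $j$. Since $\varepsilon(\phi_j)\le C\kappa^{-s}$, part (a) follows.

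*(b)* Here $B_r\subset\{|t|\le r,\ |p|\le e^r\}$. Set $T=e^{(\kappa\sigma-2)/4}$, and use the patch $v=((y,y),0)$ with $y$ uniform in $[-T,T]$. Each of its two coordinate translations is conjugate to a translation of size at most $1$, by an element of length $\log T$. Hence $|v|\le4\log T+2=\kappa\sigma$.

Let $\phi_j$ multiply $p_2$ by $e^{j\eta}$, where $\eta=C_1e^{8\sigma}/T$. A point $(p,t)\in E_j(v)$ has $|t|\le5\sigma$ and

$$p=-y\,(e^\theta,e^{\pm\theta+j\eta})+O(e^{5\sigma})\quad\text{for some }|\theta|\le3\sigma.\tag{18}$$

For $y\ge T/2$ and large $\kappa$, this implies

$$\log|p_2|\mp\log|p_1|=(1\mp1)\log y+j\eta+O(e^{8\sigma}/T).$$

So the sets $E_j(v)$ are disjoint if $C_1$ is large.

By (18), $p$ lies within $O(e^{5\sigma})$ of an arc of length $O(Te^{3\sigma})$. On these sets, left Haar measure and $d\mu_R=dp\,dt$ agree within a factor $e^{C\sigma}$, and both give $E_j(v)$ measure at most $Te^{C\sigma}$. Applying Cauchy–Schwarz to (17) and integrating over $y$ gives

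$$\|F_j-F_0\|\ge e^{-C\sigma}T^{-1/2}\|x\|$$

for some $j$. Dividing by $\varepsilon(\phi_j)\le Ce^{8\sigma}/T$ proves (b). ∎

## 5 Conclusion and Future Work Directions

Among connected Lie groups, polynomial growth is exactly the condition under which CKN layers can be stable uniformly in the pooling scale, for every relative patch size. On these groups the multilayer bound keeps its Euclidean form, and the nilpotency step controls the cost of large patches.

Two questions remain open. First, our converse for a general group concerns feature maps before the next pooling step. We proved instability after that step only for the groups of Proposition 4.2(b), and we have not classified the groups whose pooled outputs alone are stable. Second, we do not know whether the factor $\log(2+\kappa)$ is needed when rotations are present, even on $SE(2)$.

## A Mathematical Tools

**(A1) Growth criterion** (Guivarc'h, 1973; Jenkins, 1973). A connected Lie group has polynomial growth if and only if every eigenvalue of every $\operatorname{ad}X$ is purely imaginary.

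**(A2) Structure** (Losert, 2020). Let a compactly generated locally compact group have polynomial growth and no nontrivial compact normal subgroup. Then it embeds as a closed cocompact subgroup of $\mathsf N\rtimes\mathsf K$, where $\mathsf N$ is a simply connected nilpotent Lie group and $\mathsf K\subset\operatorname{Aut}(\mathsf N)$ is compact.

Applied to our $G$ modulo its maximal compact normal subgroup, this gives a proper cocompact isometric action of $G$ on $\mathsf N$. Section 2.1 also uses transitivity, which we check here.

After conjugation, a maximal compact subgroup $G_0$ of $G$ maps into $\mathsf K$. By properness and maximality, it is the stabilizer of $1\in\mathsf N$. The orbit map $G/G_0\to\mathsf N$ is then a closed embedding and a quasi-isometry. Both spaces are homogeneous and diffeomorphic to Euclidean spaces, hence uniformly contractible. For uniformly contractible proper spaces, compactly supported cohomology is a quasi-isometry invariant (Roe, 2003, Chapter 5). Their dimensions therefore agree, so the orbit is also open and equals $\mathsf N$.

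**(A3) Balls and boxes** (Guivarc'h, 1973; Varopoulos et al., 1992, Chapter IV). On a simply connected nilpotent Lie group, for $r\ge1$,

$$|n|\le r\ \Rightarrow\ \|\log n\|_r\le C,\qquad\|\log n\|_r\le1\ \Rightarrow\ |n|\le Cr .$$

Balls of radius $r\ge1$ have volume comparable to $r^{\sum_jj\dim V_j}$.

**(A4) Interior estimate.** On such a group, a function $w$ harmonic in a ball $D_r$, $r\ge1$, satisfies

$$\sup_{D_{r/2}}|X_iX_jw|\le\frac Cr\Big(\frac1{|D_r|}\int_{D_r}|\nabla w|^2\Big)^{1/2}.$$

This combines the scale-invariant Harnack estimates for derivatives on nilpotent groups (Varopoulos et al., 1992, Chapter IV) with the mean value and Poincaré inequalities (Saloff-Coste, 2002, Chapter 5).

**(A5) John–Nirenberg inequality** (see Coifman & Weiss, 1977). On a doubling metric measure space, suppose that $f$ has mean oscillation at most $\varepsilon$ on every ball. Then, for every ball $B$ and every $y>0$,

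$$\mu\{u\in B:|f(u)-f_B|>y\varepsilon\}\le Ce^{-cy}\mu(B).$$
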